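# Odds ratio recovery under selection bias is undecidable with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The odds ratio can often be recovered from preferentially sampled data, and efficient graphical tests have been proposed as exact descriptions of when this is possible. This paper shows that no exact test exists if the graph may contain hidden variables. We assume that exposure and outcome are binary, that the other variables have finite state spaces not fixed in advance, and that the selected distribution is strictly positive. In this setting, recoverability of the odds ratio is undecidable, and in fact $\Pi^0_1$-complete. The result holds for the marginal odds ratio across an unconfounded edge, even when each hidden variable has only two children. It is also undecidable whether selected data always determine the direction of the association. The proof rests on a recovery argument that does not use collapsibility.

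## 1 INTRODUCTION

Selection bias arises when the chance that a unit enters a study depends on the variables being studied. The sample then follows a different distribution from the population, however large it is. Given a graph describing the selection mechanism, one would like to know which population quantities the biased distribution still determines.

The odds ratio (OR) between an exposure $X$ and an outcome $Y$ is the classical example of such a quantity (Cornfield, 1951). Bareinboim and Pearl (2012) formalized the question as *$G$-recoverability* and proposed a recursive graphical condition as necessary and sufficient for it. Chen and Pearl (2013) replaced the recursion by a path condition and a d-separation test that run in linear time. Both criteria allow unobserved variables.

We determine the exact difficulty of the problem that these criteria address. A small example shows that their necessity claims fail. Our main result is that no algorithm can repair them. From any Turing machine we construct a graph in which the OR is recoverable if the machine accepts. If the machine rejects, any two values of the OR are compatible with a common selected distribution. It follows that recoverability is $\Pi^0_1$-complete, that is, equivalent to the non-halting problem. Thus the recoverable graphs cannot even be enumerated, and every sound, mechanically checkable system of recovery rules misses some of them.

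Throughout, $G$ is a directed acyclic graph (DAG) on observed variables $\mathbf V$, hidden variables, and a binary sink $S$, where $S=1$ marks the selected units. It contains the edge $X\to Y$, and $X,Y\in\mathbf V$ take values $\pm1$. All other state spaces are finite and are not specified by $G$. Our results do not concern DAGs without hidden variables, and the problem is decidable if all state spaces are prescribed (Section 4).

## 2 BACKGROUND

We first fix the notion of recovery and then review what is known about it.

### 2.1 The Odds Ratio

**Definition 1.** *(Odds Ratio)* The odds ratio of a distribution $P(x,y)$ is
$$OR(Y,X)=\frac{P(1,1)\,P(-1,-1)}{P(1,-1)\,P(-1,1)}.$$
For covariates $\mathbf C$, the quantity $OR(Y,X|\mathbf C)$ is defined in the same way from $P(x,y|\mathbf c)$.

Two positive distributions have the same OR exactly when their ratio is a function of $x$ times a function of $y$.

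A *model* for $G$ is a choice of finite state spaces together with a distribution that factorizes according to $G$. It is *positive* if $P(\mathbf v,S=1)>0$ for all $\mathbf v$.

**Definition 2.** *($G$-Recoverability; Bareinboim and Pearl, 2012)* An OR is *$G$-recoverable* if it has the same value in any two positive models with the same selected distribution $P(\mathbf v|S=1)$.

We make positivity explicit because the existing criteria need it too. They accept the DAG with edges $X\to Y\to W\to S$ and $X\to S$, with estimand $OR(Y,X|W,S=1)$. If $W$ could be an exact copy of $Y$, this estimand would be undefined and selection could depend arbitrarily on $(X,Y)$.

**Definition 3.** *(Total Non-Recoverability)* $OR(Y,X)$ is *totally non-recoverable* in $G$ if, for all $\omega,\omega'>0$, there are two models with the same selected distribution, with odds ratios $\omega$ and $\omega'$, and with all conditional probability tables strictly positive.

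### 2.2 Previous Work

The existing criteria rest on the following fact (Whittemore, 1978; Didelez et al., 2010, Theorem 2).

**Lemma 1.** *(Collapsibility)* If $(X\perp\!\!\!\perp \mathbf T|Y,\mathbf C)$ or $(Y\perp\!\!\!\perp \mathbf T|X,\mathbf C)$, then $OR(Y,X|\mathbf T,\mathbf C)=OR(Y,X|\mathbf C)$.

Bareinboim and Pearl (2012) state that the OR is $G$-recoverable if and only if some sequence of observed variables, followed by $S$, can be added to the conditioning set one at a time by d-separation and Lemma 1.

Chen and Pearl (2013) first exclude three kinds of *resilient paths*. For $\mathbf C=\emptyset$, each kind requires that $X$ or $Y$ be a collider, or that some path between $X$ and $Y$ other than the edge be open. They then consider *drains*: paths between $X$ and $Y$ that have colliders, each of which is $S$ or an ancestor of $S$. The *drainage graph* consists of the drains and the directed paths from their colliders to $S$. Their Theorem 2 states that, without resilient paths, the OR is recoverable if and only if $S$ and a suitable observed set d-separate $X$ from $Y$ in the drainage graph.

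For the conditional distribution $P(y|x)$, recoverability is decided by the single d-separation $(Y\perp\!\!\!\perp S|X)$ (Bareinboim et al., 2014). Evans and Didelez (2015) showed that constraints on population margins can themselves help to undo selection, and our recovery argument uses constraints in this spirit. Recent completeness results for causal identification under selection, such as those of Chen and Mooij (2026) for ancestral graphs, concern different targets.

The closest undecidability results we know of concern implication between conditional independence statements (Li, 2023; Kühne and Yashfe, 2022) and the independences implied by two Bayesian networks together (Li, 2024). We do not use them. Our input is a single DAG, and our counterexamples must be strictly positive, so they cannot contain the functional dependencies that drive those reductions.

## 3 UNDECIDABILITY OF ODDS RATIO RECOVERY

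We state the main theorem, illustrate its mechanism on a small graph, and then present the construction. A *c-component* is a maximal set of observed variables connected through shared hidden parents.

**Theorem 1.** *There is an algorithm that turns a Turing machine $\mathcal M$ into a DAG $G$ with the following properties.*

1. *$X$ is a root and is the only parent of $Y$. The parents of $S$ are observed. Every hidden variable is a root with two children, and every c-component has at most three members.*
2. *If $\mathcal M$ accepts the empty input, then $OR(Y,X)$ is $G$-recoverable.*
3. *If $\mathcal M$ halts and rejects the empty input, then $OR(Y,X)$ is totally non-recoverable in $G$.*

Since $X$ is a root, $OR(Y,X)$ is also the causal odds ratio in these graphs.

### 3.1 Recovery Without Collapsibility

Let $U$ be hidden in the DAG with edges
$$X\to Y,\qquad X\to A\leftarrow U\to D\leftarrow Y,\qquad A\to B\to S\leftarrow D .$$
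There is no resilient path. The drain $X\to A\leftarrow U\to D\leftarrow Y$ is open given $S$ and any observed covariates, so the test of Chen and Pearl reports non-recoverability.

The recursive test does the same. In any sequence ending with $S$, consider the first term at which both $\{A,B,S\}$ and $\{D,S\}$ have been met. This term satisfies neither d-separation required by Lemma 1.

Nevertheless the OR is recoverable. The observed distribution is $P(x,y)Q(a,d|x,y)P(b|a)$, where $Q$ has margins $Q(a|x)$ and $Q(d|y)$. If positive models $P,P'$ have the same selected distribution, then $P'(\mathbf v)/P(\mathbf v)$ is a function $\rho(b,d)$ of the parents of $S$. Fix $b_0$, and put $r(x,y)=P'(x,y)/P(x,y)$ and $\gamma(a)=P'(b_0|a)/P(b_0|a)$. Then
$$r(x,y)\,\gamma(a)\,Q'(a,d|x,y)=\rho(b_0,d)\,Q(a,d|x,y).$$
Summing over $a$ and $d$ gives
$$r(x,y)\sum_a \gamma(a)Q'(a|x)=\sum_d\rho(b_0,d)Q(d|y).$$
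So $r$ is a function of $x$ times a function of $y$, and the odds ratios agree.

The two sides of one identity were summed in different orders, removing $y$ from one sum and $x$ from the other. In the graphs below, the corresponding identity is as long as a computation.

### 3.2 Stack Graphs

**Definition 4.** *(Stack System)* A *stack system* has two disjoint finite sets of *symbols*: a left side containing $X$ and a right side containing $Y$. Let $\mathbf W$ be the set of symbols other than $X,Y$. The system specifies a set $\mathbf E\subseteq\mathbf W$ of *exits* and, for each $W\in\mathbf W$,

- a set $\mathrm{fl}(W)$ of *floors* on the side of $W$, with $W\notin \mathrm{fl}(W)$;
- a set $\mathrm{fc}(W)$ of *faces* on the opposite side.

The *block* of $W$ is the set of pairs $\{A,B\}$ with $A\in\{W\}\cup\mathrm{fl}(W)$ and $B\in\mathrm{fc}(W)$. The system is *thin* if the blocks of any two distinct symbols share at most one pair.

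**Definition 5.** *(Run)* A *run* starts with a left stack holding one cell with symbol $X$ and a right stack holding one cell with symbol $Y$. Each step pushes a new cell with a symbol $W\in\mathbf W$ onto the stack of its side, or pops such a cell. In both cases the top symbol of the opposite stack must be a face of $W$, and we say that the moved cell *faces* that top cell. A pushed cell must be placed on a cell whose symbol is a floor of $W$.

In a run of length $T$, let $W_s$ be the symbol moved at step $s$ and $p_s$ the pair of top symbols after that step. Thus $p_0=\{X,Y\}$, and both $p_{s-1}$ and $p_s$ lie in the block of $W_s$.

**Definition 6.** *(Stack Graph)* The observed variables of the *stack graph* are the symbols and, for each $W\in\mathbf W$, a *mask* $M_W$ and a *detector* $D_W$. Its edges are:

1. $X\to Y$;
2. $M_W\leftarrow U_W\to W\leftarrow U'_W\to D_W$, where $U_W,U'_W$ are hidden;
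3. $A\to M_W$ for each floor $A$ of $W$, and $B\to D_W$ for each face $B$ of $W$;
4. $M_{W'}\to D_W$ for all $W'\ne W$;
5. an edge into $S$ from every mask, detector and exit.

Ordering the nodes as hidden variables, symbols, masks, detectors, $S$ shows that the graph is acyclic. It has property 1 of Theorem 1.

Conditioning on $M_W$ lets $W$ depend on its floors, even when the floor relation has cycles. This device is a classical analogue of simulating causal loops by post-selected teleportation (Lloyd et al., 2011).

### 3.3 Non-Recoverability and Exit Runs

**Definition 7.** *(Exit Run)* A run of length $T$ is an *exit run* if $p_T\subseteq\mathbf E$.

**Theorem 2.** *If a stack system has an exit run, then $OR(Y,X)$ is totally non-recoverable in its stack graph.*

The proof is in the Appendix. It passes an interaction between $X$ and $Y$ from each top pair to the next. At the end the interaction involves only parents of $S$, and selection cancels it.

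### 3.4 Recoverability and Sealed Runs

**Definition 8.** *(Sealed Run)* A run of length $T\ge1$ is *sealed* if the following hold.

- **(S1)** No exit is pushed, and $p_s\neq\{X,Y\}$ for $s\ge1$.
- **(S2)** The pair $p_0$ lies only in the block of $W_1$, and $p_T$ only in that of $W_T$. For $0<s<T$, we have $W_s\ne W_{s+1}$, and $p_s$ lies only in the blocks of these two symbols.
- **(S3)** Every popped cell faces different symbols at its push and at its pop.

**Theorem 3.** *If a thin stack system has a sealed run, then $OR(Y,X)$ is $G$-recoverable in its stack graph $G$.*

The proof, given in the Appendix, extends the two-order summation of Subsection 3.1.

As an illustration, take a left symbol $A$ with floor $X$ and face $Y$, and a right symbol $B$ with floor $Y$ and face $A$. This system is thin. Push $A$ and then $B$. The run is sealed if $\mathbf E=\emptyset$, and it is an exit run if $\mathbf E=\{A,B\}$. In general, telling the two outcomes apart is as hard as predicting a computation.

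**Theorem 4.** *From a Turing machine $\mathcal M$ one can compute a thin stack system that has a sealed run if $\mathcal M$ accepts the empty input, and an exit run if $\mathcal M$ halts and rejects it.*

This is also proved in the Appendix. Theorem 1 follows by taking the stack graph of this system and applying Theorems 2 and 3.

## 4 CONSEQUENCES FOR ALGORITHMS

In this section recoverability is always that of Definition 2, with hidden variables allowed.

### 4.1 Exact Recovery

Once all state spaces are fixed, the existence of two positive models with equal selected distributions and different ORs is a first-order statement about the real numbers. It is therefore decidable (Tarski, 1951). Trying all state spaces in turn gives a *counterexample search*, which halts exactly when the OR is not recoverable.

**Theorem 5.** *The set of DAGs in which $OR(Y,X)$ is $G$-recoverable is $\Pi^0_1$-complete, even among DAGs with property 1 of Theorem 1. The same holds for $OR(Y,X|\mathbf C)$ when $\mathbf C$ is part of the input.*

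*Proof.* The counterexample search gives membership in $\Pi^0_1$. For hardness we take $\mathbf C=\emptyset$ and use a standard argument based on the recursion theorem (Rogers, 1967).

Let $\mathcal K$ be a recursively enumerable set. From $n$ we can compute a machine $\mathcal M_n$ that builds its own graph $G_n$ from Theorem 1 and then interleaves two searches. It rejects if it first finds $n$ in $\mathcal K$. It accepts if the counterexample search on $G_n$ halts first.

Acceptance would contradict property 2. So if $n\in\mathcal K$, the machine rejects and the OR is not recoverable in $G_n$. If $n\notin\mathcal K$, the counterexample search cannot halt, so the OR is recoverable. ∎

**Corollary 1.** *Let $\mathcal A$ be an algorithm, not necessarily terminating, that certifies only DAGs in which $OR(Y,X)$ is recoverable. From $\mathcal A$ one can compute a DAG in which the OR is recoverable but which $\mathcal A$ never certifies.*

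*Proof.* In the previous proof, replace the search for $n$ by running $\mathcal A$ on the machine's own graph. Rejection now contradicts property 3, so neither search succeeds. ∎

**Corollary 2.** *No computable function of the number of nodes bounds the number of states per variable needed to witness non-recoverability.*

*Proof.* Such a bound would turn the counterexample search into a decision procedure. ∎

### 4.2 Weaker Forms of Recovery

**Corollary 3.** *For each of the following, it is undecidable whether it holds for every pair of positive models of a given DAG with the same selected distribution:*

1. *the two log odds ratios have the same sign;*
2. *either both odds ratios equal $1$ or neither does;*
3. *the two odds ratios are within a factor $\Gamma$ of each other, for any fixed $\Gamma\ge1$.*

*Proof.* Each statement follows from recoverability and fails under total non-recoverability. Given an algorithm deciding it, let a machine apply the algorithm to its own graph, rejecting on "yes" and accepting on "no". Either outcome contradicts Theorem 1. ∎

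## 5 CONCLUSION

Repeated collapsibility is sufficient for recovering the odds ratio, but with hidden variables it is not necessary. For positive models on unspecified finite state spaces, no algorithm closes this gap, even if only the direction of the association is wanted. An exact and computable criterion must therefore restrict the graphs, the models, or the permitted form of recovery.

## Appendix

In a stack graph, write $m,w,d$ for values of $M_W,W,D_W$. Write $f$ for the values of the floors of $W$, and $g$ for those of the observed parents of $D_W$. Summing out the hidden variables gives the c-component factorization (Tian and Pearl, 2002)
$$P(\mathbf v)=P(x,y)\prod_{W\in\mathbf W}Q_W(m,w,d|f,g),\tag{1}$$
$$Q_W(m,w,d|f,g)=\sum_{u,u'}P(u)P(u')P(m|u,f)P(w|u,u')P(d|u',g).\tag{2}$$
Every kernel $Q$ of the form (2) has three properties:

- **(K1)** $\sum_wQ=Q(m|f)\,Q(d|g)$.
- **(K2)** $\sum_dQ$ does not depend on $g$.
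- **(K3)** $\sum_mQ$ does not depend on $f$.

For a pushed cell $i$ in a run, $\pi(i)$ denotes the cell directly beneath it.

### Theorem 2

The first lemma is a local converse to (K1)–(K3). It adapts the perturbation method of Evans (2018).

**Lemma 2.** *For given finite ranges of $m,w,d,f,g$, there is $\eta>0$ with the following property. Let $Q$ be a positive kernel satisfying (K1)–(K3), with $Q(w|m,d,f,g)$ everywhere within $\eta$ of the uniform distribution. Then $Q$ has the form (2), with finite hidden variables and strictly positive tables.*

*Proof.* Let $a=Q(w|m,d,f,g)$ and define
$$a_1=\sum_dQ(d|g)\,a,\qquad a_2=\sum_mQ(m|f)\,a,\qquad a_0=\sum_{m,d}Q(m|f)Q(d|g)\,a .$$
By (K1)–(K3), $a_1$ depends only on $(w,m,f)$, $a_2$ only on $(w,d,g)$, and $a_0$ only on $w$. Put
$$b_1=a_1-a_0,\qquad b_2=a_2-a_0,\qquad b_{12}=a-a_1-a_2+a_0.$$
All three sum to zero over $w$. Moreover, $b_1,b_{12}$ have mean zero under $Q(m|f)$, and $b_2,b_{12}$ have mean zero under $Q(d|g)$.

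Let $U=(m_f)_f$ and $U'=(d_g)_g$ have independent entries with laws $Q(m|f)$ and $Q(d|g)$. On input $f$, let $M$ equal $m_f$ with probability $1/2$, and otherwise draw it afresh from $Q(m|f)$. Define $D$ from $U'$ and $g$ in the same way. Set
$$P(w|U,U')=a_0(w)+2\sum_fb_1(w,m_f,f)+2\sum_gb_2(w,d_g,g)+4\sum_{f,g}b_{12}(w,m_f,d_g,f,g).$$
This sums to one over $w$ and is positive for small $\eta$.

On inputs $f,g$, the pair $(M,D)$ has law $Q(m|f)Q(d|g)$. Given $M=m$ and $D=d$, the entries of $U,U'$ remain independent. The law of $m_f$ becomes the average of its original law and the point mass at $m$, and likewise for $d_g$. The other laws are unchanged. Hence the conditional probability of $w$ is $a_0+b_1+b_2+b_{12}=a$. ∎

Fix an exit run of length $T$, and let $I_W$ be the set of its cells with symbol $W$. Take
$$W=(\xi_i)_{i\in I_W},\qquad M_W=(\mu_i)_{i\in I_W},$$
where every coordinate, and every detector, takes values $\pm1$. If $I_W$ is empty, $W$ and $M_W$ are constants; they may be replaced by independent fair coins.

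For the two initial cells, let $\xi_i$ be $x$ and $y$ respectively, and put $\sigma_i=\xi_i$. For a pushed cell put
$$n_i=\xi_i\,\mu_i\,\xi_{\pi(i)},\qquad \sigma_i=\xi_i\prod_j\mu_j ,$$
where $j$ ranges over $i$ and the pushed cells beneath it. Then $\sigma_i=n_i\sigma_{\pi(i)}$.

For $0<\kappa<1$, define the odd function $\psi(\theta)=\operatorname{artanh}(\kappa\tanh\theta)$ and the even function $c(\theta)=(\cosh^2\theta-\kappa^2\sinh^2\theta)^{1/2}$. For $\tau=\pm1$ we have $\cosh\theta+\kappa\tau\sinh\theta=c(\theta)e^{\tau\psi(\theta)}$, and so
$$\sum_{n=\pm1}\frac{1+\kappa n}{2}\,e^{(\theta n-\psi(\theta))\tau}=c(\theta).\tag{3}$$
We use this identity as in the star–triangle transformation of Ising models (Fisher, 1959).

Given real numbers $J_0,\dots,J_T$, let $\Phi_s=J_s\sigma_a\sigma_b$, where $a,b$ are the top cells after step $s$. Suppose cell $i$ is pushed at step $s$ facing cell $\beta$ and popped at step $u$ facing cell $\beta'$. Define
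$$\theta_i=J_s\sigma_\beta-J_{u-1}\sigma_{\beta'},\qquad h_i=\exp\big((\theta_in_i-\psi(\theta_i))\,\sigma_{\pi(i)}\big).$$
If $i$ is never popped, omit the second term of $\theta_i$.

**Lemma 3.** *Fix $\kappa$. For all $J_0$ sufficiently close to $0$, there are $J_1,\dots,J_T$, tending to $0$ with $J_0$, such that $\prod_ih_i=e^{\Phi_T-\Phi_0}$ identically.*

*Proof.* For a cell pushed at step $s$ and never popped, require $J_{s-1}=\psi(J_s)$. For a cell pushed at $s$ and popped at $u$, require
$$J_{s-1}+J_u=\psi(J_s+J_{u-1}),\qquad J_{s-1}-J_u=\psi(J_s-J_{u-1}).$$
These are $T$ equations, and they hold at the origin. Their linearization there is equivalent to $J_{s-1}=\kappa J_s$ for each push $s$ and $J_u=\kappa J_{u-1}$ for each pop $u$. When $J_0=0$, this linear system has only the zero solution. The implicit function theorem therefore gives $J_1,\dots,J_T$ as continuous functions of $J_0$ near $0$.

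Since $\psi$ is odd, the equations give $\psi(\theta_i)=J_{s-1}\sigma_\beta-J_u\sigma_{\beta'}$ for all values of the two signs. Hence
$$\log h_i=\theta_i\sigma_i-\psi(\theta_i)\sigma_{\pi(i)}=(\Phi_s-\Phi_{s-1})+(\Phi_u-\Phi_{u-1}),$$
with the terms involving $u$ omitted if $i$ is never popped. Each step moves exactly one cell, so the sum over $i$ telescopes. ∎

Put
$$K_W=\prod_{i\in I_W}\frac{1+\kappa n_i}{4},\qquad h_W=\prod_{i\in I_W}h_i .$$
Then $K_W$ is a function of $(m,w,f)$ and $h_W$ is a function of $(m,w,f,g)$. Each $\theta_i$ with $i\in I_W$ depends only on faces of $W$ and masks of the opposite side, hence only on $g$.

**Lemma 4.** *We have $\sum_wK_W=\sum_mK_W=2^{-|I_W|}$ and, for either sign,*
$$\sum_wK_Wh_W^{\pm1}=\sum_mK_Wh_W^{\pm1}=2^{-|I_W|}\prod_{i\in I_W}c(\theta_i).$$

*Proof.* Since $W$ is not its own floor, each $\xi_{\pi(i)}$ with $i\in I_W$ is part of $f$. A sum over $w$, or over $m$, is therefore a sum over the signs $(n_i)_{i\in I_W}$. This proves the first claim.

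In the sum over $w$, every $\sigma_{\pi(i)}$ is constant. In the sum over $m$, it depends only on signs $n_j$ of cells pushed before $i$. In both cases we sum out the $n_i$ in reverse order of pushing and apply (3) each time. Inverting $h_i$ replaces $\theta_i$ by $-\theta_i$, which leaves $c(\theta_i)$ unchanged. ∎

*Proof of Theorem 2.* Let $t(d)=1+d/2$ and define
$$Q_W=K_W\big(\tfrac12+d\,(h_W-1)\big),\qquad Q'_W=Q_W\,t(d)/h_W .$$
Both sum over $d$ to $K_W$, so both are normalized and satisfy (K2). For each $d$, $Q_W/K_W$ is affine in $h_W$, and $Q'_W/K_W$ is affine in $1/h_W$. Lemma 4 therefore gives (K1) and (K3) for both kernels.

At $J_0=0$ both kernels are positive, and in both the conditional law of $w$ is $\prod_{i\in I_W}(1+\kappa n_i)/2$. Choose $\kappa$ so small that this law is within $\eta/2$ of uniform for every $W$. By continuity, there is $\delta>0$ such that Lemma 2 applies to all $Q_W$ and $Q'_W$ whenever $|J_0|<\delta$.

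By Lemma 3,
$$\prod_W\frac{Q'_W}{Q_W}=e^{J_0xy}\cdot e^{-\Phi_T}\prod_Wt(D_W).$$
The run is an exit run, so $\Phi_T$ depends only on exits and masks. Thus everything after the first factor is a function of the parents of $S$.

Given $\omega,\omega'$, choose an integer $N\geq1$ and $|J_0|<\delta$ with $4NJ_0=\log(\omega/\omega')$. Replace each variable other than $X,Y,S$ by an $N$-tuple, running $N$ copies of the construction independently given $X,Y$. Take any positive $P(x,y)$ with odds ratio $\omega$, and let $P'(x,y)\propto P(x,y)e^{-NJ_0xy}$, which has odds ratio $\omega'$.

By (1), $\rho=P'(\mathbf v)/P(\mathbf v)$ now depends only on the parents of $S$. Let the selection probability be $\rho/(2\max\rho)$ in the first model and $1/2$ in the second. Both selected distributions equal $P'(\mathbf v)$, and all tables are strictly positive. ∎

### Theorem 3

Let $P,P'$ be positive models with the same selected distribution. Then $\rho=P'(\mathbf v)/P(\mathbf v)$ depends only on the parents of $S$, and all kernels in (1) are positive.

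Choose a reference value for each observed variable. *For the rest of this proof, all masks and exits are held at their reference values.* Let $r(x,y)=P'(x,y)/P(x,y)$, and let $k_W$ be $Q'_W/Q_W$ evaluated at the reference value of $D_W$. Thus $k_W$ depends only on $W$, its floors and its faces.

**Lemma 5.** *The product $r\prod_Wk_W$ is constant. For each $W\in\mathbf W\setminus\mathbf E$ and each sign, there are a positive function $\nu_W^\pm(w,f)$ and a positive function $\alpha_W^\pm$ of the faces of $W$ such that*
$$\sum_w\nu^\pm_W(w,f)\,k_W^{\pm1}=\alpha_W^\pm.\tag{4}$$

*Proof.* When the detectors are also at their reference values, all parents of $S$ are fixed. Then $\rho=r\prod_Wk_W$ is constant.

Changing $D_W$ alone to $d$ multiplies $\rho$ by a positive number $t_W(d)$ that does not depend on the remaining symbols. Since $D_W$ occurs in only one factor of (1),
$$Q'_W=Q_W\,t_W(d)\,k_W .$$
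Sum the identity $Q_Wk_W=Q'_W/t_W(d)$ over $w$ and $d$. Using (K2) on the left and (K1) on the right, with $m$ at its reference value,
$$\sum_wQ_W(m,w|f)\,k_W=Q'_W(m|f)\sum_d\frac{Q'_W(d|g)}{t_W(d)}.$$
Dividing by $Q'_W(m|f)$ gives (4) with the plus sign. Exchanging the two models gives the minus sign. ∎

We use the usual log-linear expansion. A real function of the symbols is uniquely a sum of terms indexed by sets $\mathbf A$ of symbols, where the $\mathbf A$-term depends only on $\mathbf A$ and vanishes whenever a member of $\mathbf A$ is at its reference value. The terms are linear in the function. Write $\lambda^W_{\mathbf A}$ for the terms of $\log k_W$, and $\lambda(x,y)$ for the $\{X,Y\}$-term of $\log r$.

Fix a sealed run. Give each cell $i$ its own variable $z_i$, ranging over the state space of its symbol. The two initial cells receive $x$ and $y$. Working with several copies of a variable is familiar from the inflation technique (Wolfe et al., 2019). Put $\epsilon_i=1$ for left cells and $\epsilon_i=-1$ for right cells.

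**Lemma 6.** *For each pushed cell $i$ there are*

- *a function $\Lambda_i$ of $z_i$, $z_{\pi(i)}$ and the variables of the opposite side,*
- *a positive function $\nu_i(z_i,z_{\pi(i)})$, and*
- *a positive function $\alpha_i$ of the variables of the opposite side,*

*such that*
$$\sum_{z_i}\nu_i\,e^{\epsilon_i\Lambda_i}=\alpha_i,\qquad\qquad\sum_i\Lambda_i=-\lambda(x,y).\tag{5}$$

*Proof.* Expand the constant function $\log r+\sum_W\log k_W$. A set $\mathbf A$ of at least three symbols that meets both sides contains at least two left–right pairs. By thinness, it lies in $\{W\}\cup\mathrm{fl}(W)\cup\mathrm{fc}(W)$ for at most one $W$. Hence $\lambda^W_{\mathbf A}=0$ for every such $\mathbf A$ and every $W$.

For the pairs visited by the run, (S1) and (S2) give
$$\lambda^{W_1}_{p_0}=-\lambda,\qquad \lambda^{W_s}_{p_s}+\lambda^{W_{s+1}}_{p_s}=0\quad(0<s<T),\qquad\lambda^{W_T}_{p_T}=0.\tag{6}$$
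Let $z^s$ be the pair of variables of the top cells after step $s$, and define
$$\Lambda_i=\sum_{s\text{ moves }i}\Big(\lambda^{W_s}_{p_{s-1}}(z^{s-1})+\lambda^{W_s}_{p_s}(z^s)\Big).$$
The second identity in (5) follows from (6).

For the first, let $W$ be the symbol of $i$. In (4) with sign $\epsilon_i$, substitute the variables of $i$, of $\pi(i)$, and of the one or two cells that $i$ faces, for their respective symbols. Put all other symbols at their reference values. This is legitimate because the substituted symbols are distinct by (S3) and are not exits by (S1).

The terms of $\log k_W$ that survive and meet both sides have exactly two members, and their sum is $\Lambda_i$. Therefore
$$\log k_W=\Lambda_i+\phi(z_i,z_{\pi(i)})+\chi,$$
where $\chi$ depends only on variables of the opposite side. Take $\nu_i=\nu^{\epsilon_i}_We^{\epsilon_i\phi}$ and $\alpha_i=\alpha^{\epsilon_i}_We^{-\epsilon_i\chi}$. ∎

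*Proof of Theorem 3.* With products taken over pushed cells, the second identity in (5) gives
$$\prod_{i\text{ left}}\nu_ie^{\Lambda_i}\prod_{i\text{ right}}\nu_i\;=\;e^{-\lambda(x,y)}\prod_{i\text{ right}}\nu_ie^{-\Lambda_i}\prod_{i\text{ left}}\nu_i.\tag{7}$$
Sum (7) over the variables of all pushed cells, keeping $x,y$ fixed.

On the left-hand side, sum over the left cells first, in reverse order of pushing. When cell $i$ is reached, $z_i$ occurs only in $\nu_ie^{\Lambda_i}$. By (5) this factor becomes $\alpha_i$, which involves no left variable. After these sums $x$ has disappeared, so the total is a positive function $F(y)$.

On the right-hand side, sum over the right cells first. The same argument gives $e^{-\lambda(x,y)}F'(x)$ with $F'$ positive.

Thus $\lambda(x,y)=\log F'(x)-\log F(y)$. So $r$ is a function of $x$ times a function of $y$, and the odds ratios agree. ∎

### Theorem 4

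A *counter machine* has finitely many states and nonnegative integer counters. Each instruction leads from one state to another and acts on one counter. It increments the counter, decrements it (if positive), or applies one of the tests "$=0$" and "$>0$".

The machine is *deterministic* if any two instructions leaving the same state are the two tests of one counter. It is *reversible* if the same holds for instructions entering the same state. It starts in state $q_0$ with all counters zero. No instruction enters $q_0$ or leaves the final states $q_{\rm yes},q_{\rm no}$.

The next lemma is the universality theorem of Morita (1996), which uses the history method of Bennett (1973). We include a proof for the version with two outcomes.

**Lemma 7.** *From $\mathcal M$ one can compute a deterministic reversible two-counter machine that reaches $q_{\rm yes}$ if $\mathcal M$ accepts the empty input, and $q_{\rm no}$ if $\mathcal M$ halts and rejects it.*

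*Proof.* For $p\ge2$, consider the following routine on counters $n,m$, with $m=0$ initially. Here $r$ ranges over $0,\dots,p-1$, and dots are fresh states.
$$\text{entry}\xrightarrow{m=0}s_0,\qquad s_r\xrightarrow{n>0}\cdot\xrightarrow{n-}s_{r+1},\qquad s_p\xrightarrow{m+}\cdot\xrightarrow{m>0}s_0,$$
$$s_r\xrightarrow{n=0}e_r,\qquad e_r\xrightarrow{m>0}\cdot\xrightarrow{m-}\cdot\xrightarrow{n+}\cdot\xrightarrow{n>0}e_r,\qquad e_r\xrightarrow{m=0}\text{outlet}_r .$$
This routine, $\mathrm{Div}_p$, is deterministic and reversible. It leaves at outlet $n\bmod p$ with counters $(\lfloor n/p\rfloor,0)$.

Reversing all instructions and exchanging $+$ with $-$ gives $\mathrm{Mul}_p$, which turns $n$ into $pn+r$ when entered at entry $r$. Following each outlet $r$ of $\mathrm{Div}_p$ by its own copy of $\mathrm{Mul}_p$, entered at $r$, gives $\mathrm{Res}_p$. This branches on $n\bmod p$ and preserves $n$.

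Start with a deterministic counter machine simulating $\mathcal M$ (Minsky, 1967), and add two counters. Whenever $p\ge2$ instructions enter a state, redirect them to the $p$ entries of a fresh $\mathrm{Mul}_p$ that acts on the new counters and ends in that state. The resulting machine is deterministic and reversible.

Now encode its counters $n_j$ as $n=\prod_jp_j^{n_j}$ with distinct primes $p_j$. An initial increment sets $n=1$. Replace an increment of $n_j$ by $\mathrm{Mul}_{p_j}$ entered at $0$, and a decrement by $\mathrm{Div}_{p_j}$ left at $0$.

Attach $\mathrm{Res}_{p_j}$ after each state left by tests of $n_j$, and the reverse of $\mathrm{Res}_{p_j}$ before each state entered by such tests. Implement a test by identifying outlet $r$ of the former with entry $r$ of the latter. Do this for $r=0$ if the test is "$>0$", and for all $r\ne0$ if it is "$=0$". No outlet or entry is used twice, so determinism and reversibility are preserved. ∎

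We turn this machine into a stack system, with one counter on each side.

*Data symbols.* Side $j\in\{L,R\}$ has data symbols $0_j,1_j,2_j$, where $0_L=X$. Their floors are
$$\mathrm{fl}(1_j)=\{0_j,2_j\},\qquad\mathrm{fl}(2_j)=\{1_j\},\qquad\mathrm{fl}(0_R)=\{Y\}.$$
A counter value $n$ is stored as $0_j$ followed by $n$ cells $1_j,2_j,1_j,\dots$. We do not count $Y$ as a data symbol.

*Control symbols.* These are the vertices of a directed graph $H$ whose edges join opposite sides. Each has a single floor, which is a data symbol. Its faces are its in- and out-neighbors in $H$. The graph consists of chains and links.

For each state $q$, left data symbol $a$ and right data symbol $b$, the *chain* $\Pi(q,a,b)$ is a directed path with four or five vertices on alternating sides. Its left vertices have floor $a$, and its right vertices have floor $b$. It starts on the side of the counter used by the instructions entering $q$. It ends on the side of the counter used by those leaving $q$. Where there is no such instruction, we use the right side.

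For each instruction from $q$ to $q'$ on the left counter and each right data symbol $b$, add the following *links* on the right side, all with floor $b$. Edges from a chain leave its last vertex, and edges to a chain enter its first vertex.

- **Test.** For each $a$ passing the test ($0_L$ for "$=0$"; $1_L$ or $2_L$ for "$>0$"), add a link from $\Pi(q,a,b)$ to $\Pi(q',a,b)$.
- **Increment.** For each $a\in\{1_L,2_L\}$, add a link with edges from all $\Pi(q,a',b)$ with $a'\in\mathrm{fl}(a)$, and an edge to $\Pi(q',a,b)$. Make it a face of $a$.
- **Decrement.** For each $a\in\{1_L,2_L\}$, add a link with an edge from $\Pi(q,a,b)$, and edges to all $\Pi(q',a',b)$ with $a'\in\mathrm{fl}(a)$. Make it a face of $a$.

Instructions on the right counter are treated symmetrically. Finally, add a left link $c_0$ with floor $X$ and an edge to $\Pi(q_0,0_L,0_R)$. Give $c_0$ the additional face $Y$, and let $\mathrm{fc}(0_R)=\{c_0\}$. The exits are the vertices of the chains $\Pi(q_{\rm no},a,b)$.

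By determinism and reversibility, a chain vertex has at most one out-neighbor and at most one in-neighbor. If it has both, they have the same floor. No two links are adjacent. So every cycle of $H$, ignoring directions, contains a whole chain and a link, and has length greater than four.

**Lemma 8.** *This stack system is thin.*

*Proof.* Only control symbols and $Y$ occur as faces, and each set $\{W\}\cup\mathrm{fl}(W)$ contains at most one of these. Hence the blocks of symbols on opposite sides share at most one pair.

Now take two symbols on the same side. If both are data symbols, they have no common face. Otherwise one is a control symbol, and the two sets $\{W\}\cup\mathrm{fl}(W)$ share at most its floor. It then suffices to show that the symbols share at most one face. For two control symbols this holds because $H$ has no 4-cycle. For a control symbol and a data symbol it holds because all faces of the latter are links, while the former is adjacent to at most one link. ∎

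*Proof of Theorem 4.* Begin the run by pushing $c_0$. Then repeat the following round, which starts with exactly one control symbol $c$ on the stacks, on top of its stack.

1. If $c$ is a face of a data symbol, move that symbol. Push it if $c$ is $c_0$ or an increment link, and pop it if $c$ is a decrement link.
2. If $c$ has no out-neighbor, stop. Otherwise push the out-neighbor whose floor is the top symbol of the stack opposite $c$.
3. Pop $c$.

By induction, these moves are legal and follow the counter machine. While $c$ lies on $\Pi(q,a,b)$, the machine is in state $q$, and the data cells store its counters with top symbols $a,b$. If the machine reaches $q_{\rm no}$, two consecutive vertices of one of its chains become the top pair. Stopping there gives an exit run.

Suppose it reaches $q_{\rm yes}$. The run stops at the last vertex of a chain for $q_{\rm yes}$, and we verify that it is sealed.

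Condition (S1) holds because $q_{\rm no}$ is never visited and every pair after $p_0$ contains a control symbol.

For (S3), a control cell is pushed facing an in-neighbor (or $Y$) and popped facing an out-neighbor, and these differ. A popped data cell is pushed facing an increment link and popped facing a decrement link.

For (S2), recall that data symbols are never faces, control symbols are never floors, and $Y$ is a face only of $c_0$. The visited pairs are of four kinds.

- The pair $\{X,Y\}$ lies only in the block of $c_0=W_1$.
- The pair $\{c_0,Y\}$ lies only in the blocks of $c_0$ and $0_R=W_2$.
- A pair of control symbols lies only in their own two blocks. One of them has just been pushed, and the other is popped next.
- A pair $\{c,a\}$ of a control symbol and a data symbol can lie only in the block of a neighbor of $c$ with floor $a$, or of a data symbol with face $c$.

Consider the last kind. If $c$ is a chain vertex or a test link, the blocks are those of its in-neighbor, just popped, and its out-neighbor, pushed next. The out-neighbor is missing exactly at the end of the run. If $c$ is any other link, its neighbors have distinct floors. The pair then lies only in the blocks of one neighbor and of the data symbol moved in that round. These are the symbols moved immediately before and after the pair is visited.

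The run is therefore sealed, and the system is thin by Lemma 8. ∎
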